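\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{The Cavity Mapping:\\ Continuity and Stochastic Stability by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arguin and Chatterjee proved that the cavity mapping on Random Overlap
Structures is continuous. They deduced that the limiting Gibbs measures of a
Gaussian spin glass with constant variance are stochastically stable at each
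$\beta>0$ where the limiting free energy exists and is differentiable. We give
short proofs of both results under the original hypotheses. By Jensen's
inequality, the expectation of a non-negative continuous function after the
mapping is an infimum of continuous functionals, hence upper semicontinuous.
Since the mapping preserves total mass, continuity follows. The argument needs
no truncation, no concentration inequality, and no approximation that is
uniform over the space of structures.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the theorem of Arguin and Chatterjee
\cite{AC} on the stochastic stability of spin glasses. For each $N\in\N$, let
$r=r_N$ be a positive semi-definite kernel on $\{-1,+1\}^N$ that equals $1$ on
the diagonal. A {\it Gaussian spin glass} is a sequence of centered Gaussian
processes $H_N$ with
$$
E\,H_N(\sigma)H_N(\sigma')=N\,r(\sigma,\sigma')\ .
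$$
The choice $r(\sigma,\sigma')=(N^{-1}\sum_i\sigma_i\sigma_i')^2$ gives the
Sherrington-Kirkpatrick model. Averaging $\sigma_i\sigma_j\sigma_i'\sigma_j'$
over the edges of a box gives the Edwards-Anderson model. The partition
function, Gibbs measure and free energy are
$$
Z_N(\beta)=\sum_\sigma e^{\beta H_N(\sigma)},\qquad
\G_{\beta,N}(\sigma)=\frac{e^{\beta H_N(\sigma)}}{Z_N(\beta)},\qquad
f_N(\beta)=\frac1N E\log Z_N(\beta)\ .
$$

Stochastic stability, introduced by Aizenman and Contucci \cite{AiCo}, says
that reweighting $\G_{\beta,N}$ by an independent Gaussian field of order one
leaves the law of the overlaps asymptotically unchanged. Contucci and
Giardin\`a \cite{CG} proved it on average over $\beta$, and Talagrand
\cite{Tal} after a small perturbation of the parameters. Arguin and Chatterjee
worked with {\it Random Overlap Structures}, or ROSt's \cite{ASS,Arg}, on which
the reweighting acts as the {\it cavity mapping}. Their main result is that
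every limit of the Gibbs measures is a fixed point of this mapping, provided
that $\lim_N f_N$ exists and is differentiable at $\beta>0$. It rests on their
theorem that the mapping is continuous.

The obstacle to continuity is the normalizing constant $M$ of the reweighted
measure, which is not a function of finitely many replicas. The proofs known to
us overcome it by an approximation whose error is small for all ROSt's at once.
In \cite{AC}, the numerator and the denominator are both replaced by empirical
averages, and the error is bounded through a variance estimate and repeated use
of H\"older's inequality. Panchenko's method uses Gaussian concentration,
truncates the weights and the function of $M$, and then approximates by
polynomials; see \cite[Lemma 3]{P14}, and also \cite{P13} and
\cite[Chapter 1]{Pbook}. Approximations by finitely many replicas remain in use
in recent cavity computations \cite{CM,AL}.

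Our observation is that the error does not have to be estimated, because it has
a sign. We leave the numerator alone, and replace $M$ by an average over
replicas {\it that do not appear in the numerator}. Since $x\mapsto x^{-s}$ is
convex, this can only increase the expectation of a non-negative function $F$
of $s$ replicas. That expectation is therefore an infimum of continuous
functionals, and so it is upper semicontinuous. When $0\le F\le1$ the same is
true for $1-F$, and the two expectations add up to one. Hence both are
continuous. We also shorten the finite-volume step of \cite{AC}, which becomes
one application of Pinsker's inequality.

Several ingredients come from earlier work. The use of empirical averages, and
of auxiliary Gaussian variables that bring all variances to one, is from
\cite{AC}. The identification of the reweighting with a change of temperature
is from \cite{AiCo}. Applying Jensen's inequality to an unbiased estimate of a
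normalizing constant is familiar in importance sampling, for instance in
\cite{BGS}. Pinsker's inequality is a standard way to compare Gibbs measures;
see \cite{MRS} for a recent use in the cavity method. What we add is the
one-sided formula of Lemma \ref{lem:inf} and the deduction of continuity from
it.

Section \ref{sec:rost} defines the cavity mapping and states the continuity
theorem. Section \ref{sec:spin} deduces stochastic stability from it, and
Section \ref{sec:cont} proves it. Section \ref{sec:parisi}, which is not needed
for these results, treats unbounded functions and the Parisi functionals.

\subsection{Random Overlap Structures and Their Reweighting}
\label{sec:rost}

Write $\C_m$ for the compact set of positive semi-definite symmetric
$m\times m$ matrices with unit diagonal, and $Q_m$ for the upper left
$m\times m$ block of an infinite matrix $Q$.

\begin{df}
A ROSt is a random matrix $Q=(q_{ij})_{i,j\in\N}$ such that $Q_m\in\C_m$ for
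all $m$, and whose law $\prob$ is unchanged when the same finite permutation is
applied to the rows and to the columns.
\end{df}

The laws of ROSt's form a compact metrizable space under weak convergence. In
this space, $\prob_k\to\prob$ if and only if $\E_kF(Q_s)\to\E F(Q_s)$ for every
$s$ and every continuous $F:\C_s\to[0,1]$.

Let $\B$ be the unit ball of an infinite-dimensional separable Hilbert space. A
random probability measure $\mu$ on $\B$ {\it generates} a ROSt: given $\mu$,
draw independent {\it replicas} $v^1,v^2,\dots$ from $\mu$, and set
\begin{equation}\label{eq:gram}
q_{ij}=v^i\cdot v^j\quad(i\ne j),\qquad q_{ii}=1\ .
\end{equation}
We then call $\mu$ a {\it sampling measure} of this ROSt. The next result is
needed only so that the cavity mapping is defined on the whole space.

\begin{thm}[Dovbysh-Sudakov \cite{DS,P10}]
Every ROSt has the law of \eqref{eq:gram} for some random probability measure
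$\mu$ on $\B$.
\end{thm}

As in \cite{AC}, the mapping depends on two functions:
\begin{itemize}
\item a function $\psi\in C^1(\R)$ with bounded derivative;
\item a continuous $c:[-1,1]\to\R$ with $c(1)=1$ such that $c(v\cdot v')$ is a
positive semi-definite kernel on $\B$.
\end{itemize}
The $1\times1$ and $2\times2$ minors show that $0\le c\le1$ on $[0,1]$. The
{\it cavity field} $l$ is the centered Gaussian process on $\B$ with covariance
$c(v\cdot v')$, taken independent of $\mu$. It is continuous in mean square, so
we may fix a jointly measurable version. With $E_z$ the expectation over a
standard Gaussian variable $z$, put
\begin{equation}\label{eq:map}
w(v)=E_z\exp\psi\Big(l(v)+z\sqrt{1-c(\|v\|^2)}\Big),\qquad
M=\int w\,d\mu\ .
\end{equation}
The variable $M$ is positive and has mean $E_ze^{\psi(z)}<\infty$. If $\mu$ is
a sampling measure of $\prob$, we define $\Phi_{\psi,c}\prob$ as the law of the
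ROSt generated by $M^{-1}w(v)\mu(dv)$. This is the {\it cavity mapping}. The
following is \cite[Theorem 1.4]{AC}.

\begin{thm}\label{thm:cont}
For $\psi$ and $c$ as above, $\Phi_{\psi,c}\prob$ does not depend on the choice
of sampling measure, and $\prob\mapsto\Phi_{\psi,c}\prob$ is continuous.
\end{thm}

We write $\Phi_\lambda$ for the case $\psi(x)=\lambda x$, $c(x)=x$. Here $w(v)$
is a constant multiple of $\exp(\lambda l(v)-\lambda^2\|v\|^2/2)$.

\begin{df}
A ROSt with law $\prob$ is stochastically stable if $\Phi_\lambda\prob=\prob$
for all $\lambda>0$.
\end{df}

\subsection{Stability of Spin Glasses}
\label{sec:spin}

Let $\prob_{\beta,N}$ be the law of $(r(\sigma^i,\sigma^j))_{i,j\in\N}$, where
the $\sigma^i$ are drawn independently from $\G_{\beta,N}$ given $H_N$. Choose
unit vectors $v(\sigma)$ with $v(\sigma)\cdot v(\sigma')=r(\sigma,\sigma')$.
The image of $\G_{\beta,N}$ under $v$ is a sampling measure of
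$\prob_{\beta,N}$, and $\Phi_\lambda$ acts on it by replacing
$\beta H_N(\sigma)$ with $\beta H_N(\sigma)+\lambda l(v(\sigma))$. This process
is centered Gaussian with covariance $(N\beta^2+\lambda^2)r$. Thus, for
$\beta>0$,
\begin{equation}\label{eq:shift}
\Phi_\lambda\prob_{\beta,N}=\prob_{\beta+\delta,N},\qquad
\delta=\delta_N:=\sqrt{\beta^2+\lambda^2/N}-\beta\le\frac{\lambda^2}{2\beta N}\ .
\end{equation}
The next statement, \cite[Proposition 1.10]{AC}, says that this change of
temperature is negligible.

\begin{prop}\label{prop:finite}
Suppose that $f=\lim_Nf_N$ exists near $\beta>0$ and is differentiable at
$\beta$. Then for every $\lambda>0$ and every continuous $F:\C_s\to[0,1]$,
$$
\Delta_N:=\E_{\beta+\delta_N,N}F(Q_s)-\E_{\beta,N}F(Q_s)\longrightarrow0\ .
$$
\end{prop}

\begin{proof}
Fix a small $h>0$ and take $N$ so large that $\delta\le h$. Let
$D(p\|q)=\sum p\log(p/q)$ be the relative entropy. The function
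$\varphi=\log Z_N$ is convex, so
$$
D(\G_{\beta,N}\|\G_{\beta+\delta,N})
=\varphi(\beta+\delta)-\varphi(\beta)-\delta\varphi'(\beta)
\le\delta\,\frac{\varphi(\beta+h)-2\varphi(\beta)+\varphi(\beta-h)}{h}\ .
$$
Pinsker's inequality \cite[Lemma 11.6.1]{CT} states that
$|p(F)-q(F)|^2\le\frac12D(p\|q)$ for $0\le F\le1$. Apply it to the $s$-fold
products of the two Gibbs measures, whose relative entropy is $s$ times the one
above. Taking expectations and using \eqref{eq:shift}, we get
$$
\Delta_N^2\le\frac{s\lambda^2}{4\beta}\cdot
\frac{f_N(\beta+h)-2f_N(\beta)+f_N(\beta-h)}{h}\ .
$$
Let $N\to\infty$ and then $h\to0$. The right side tends to zero because $f$ is
differentiable at $\beta$.
\end{proof}

We arrive at the main result of \cite{AC}, stated there as Corollary 1.11.

\begin{thm}\label{thm:main}
If $\lim_Nf_N$ exists near $\beta>0$ and is differentiable at $\beta$, then
every limit point of $(\prob_{\beta,N})$ is stochastically stable.
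\end{thm}

\begin{proof}
Let $\prob_{\beta,N}\to\prob$ along a subsequence. Along it,
$\Phi_\lambda\prob_{\beta,N}$ converges to $\Phi_\lambda\prob$ by Theorem
\ref{thm:cont}, and to $\prob$ by \eqref{eq:shift} and Proposition
\ref{prop:finite}.
\end{proof}

\section{The Cavity Mapping}

\subsection{Continuity}
\label{sec:cont}

Let $\mu$ be a sampling measure of $\prob$ and let $\F=\sigma(\mu,l)$. Given
$\F$, draw independent replicas $v^i$ from $\mu$ and independent standard
Gaussian variables $z^i$. From now on $\E$ averages over all of this
randomness. Define $Q$ by \eqref{eq:gram}, and set
$$
X_i=l(v^i)+z^i\sqrt{1-c(\|v^i\|^2)},\qquad Y_i=e^{\psi(X_i)}\ .
$$
Two facts can be read off from the construction.
\begin{itemize}
\item[(A)] Given $\F$, the pairs $(v^i,X_i)$ are i.i.d. Moreover
$\E[Y_i\,|\,\F,v^i]=w(v^i)$, so that $\E[Y_i\,|\,\F]=M$.
\item[(B)] Given $\mu$ and all the replicas, $(X_i)$ is centered Gaussian with
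covariance $(c(q_{ij}))$. This includes the diagonal, where both the variance
and $c(q_{ii})$ equal $1$.
\end{itemize}

An {\it observable on $m$ replicas} is a random variable
$g(Q_m,X_1,\dots,X_m)$, where $g$ is continuous on $\C_m\times\R^m$ and
$|g(A,x)|\le Ke^{K|x|}$ for some $K$. Products of observables are observables.
Since $\psi$ grows at most linearly, any real power of an average of finitely
many $Y_i$'s is an observable. For an observable $F$ on $s$ replicas, put
$$
T_F(\prob)=\E\big[F\,Y_1\cdots Y_s\,M^{-s}\big]\ .
$$
By (A), if $F$ is a function of $Q_s$ alone, then $T_F(\prob)$ is the
expectation of $F$ under $\Phi_{\psi,c}\prob$. In particular $T_1=1$.

\begin{lem}\label{lem:obs}
The expectation of an observable is finite, depends only on $\prob$, and is
continuous in $\prob$.
\end{lem}

\begin{proof}
Each $A\in\C_m$ is a Gram matrix of unit vectors, so the entrywise image $c(A)$
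lies in $\C_m$. Let $\gamma$ be a standard Gaussian vector in $\R^m$. By (B),
the expectation is $\E\,\hat g(Q_m)$, where
$\hat g(A)=E_\gamma\,g(A,c(A)^{1/2}\gamma)$. The matrix square root is
continuous and $|c(A)^{1/2}\gamma|\le\sqrt m\,|\gamma|$. By dominated
convergence, $\hat g$ is bounded and continuous on $\C_m$.
\end{proof}

\begin{lem}\label{lem:inf}
Let $F\ge0$ be an observable on $s$ replicas, and let
$M_n=\frac1n\sum_{j=s+1}^{s+n}Y_j$. Then
\begin{equation}\label{eq:inf}
T_F(\prob)=\inf_{n\ge1}\ \E\big[F\,Y_1\cdots Y_s\,M_n^{-s}\big]\ .
\end{equation}
\end{lem}

\begin{proof}
Write $U=F\,Y_1\cdots Y_s\ge0$. Given $\F$, the average $M_n$ is independent of
$U$ and has mean $M$. Jensen's inequality gives
$\E[M_n^{-s}\,|\,\F]\ge M^{-s}$, and hence
$$
\E[UM_n^{-s}]\ge\E[UM^{-s}]=T_F(\prob)\qquad\text{for every }n\ .
$$
On the other hand, $M_n\to M$ almost surely, by the law of large numbers given
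$\F$. The sequence $UM_n^{-s}$ is bounded in $L^2$, since by convexity,
exchangeability and Lemma \ref{lem:obs},
$$
\E[U^2M_n^{-2s}]\le\frac1n\sum_{j=s+1}^{s+n}\E[U^2Y_j^{-2s}]
=\E[U^2Y_{s+1}^{-2s}]<\infty\ .
$$
It is therefore uniformly integrable, and $\E[UM_n^{-s}]\to T_F(\prob)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Let $F:\C_s\to[0,1]$ be continuous. By Lemma \ref{lem:obs}, each expectation on
the right of \eqref{eq:inf} is a continuous function of $\prob$ alone. So $T_F$
depends only on $\prob$ and is upper semicontinuous. The same holds for
$T_{1-F}$. As $T_F=1-T_{1-F}$, the functional $T_F$ is also lower
semicontinuous.
\end{proof}

\subsection{Unbounded Observables and the Parisi Functionals}
\label{sec:parisi}

In \cite{AC}, continuity is also needed for a function that depends on the
field and is unbounded, in order to handle the Parisi functional $\E\log M$.
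(Its parameter $\lambda$ can be absorbed into $\psi$.) The two lemmas cover
this case as well. The first part below is a version of
\cite[Theorem 2.3]{AC} for observables. The second is
\cite[Proposition 2.5(1)]{AC}, which we deduce, as is done there, by
integrating a derivative.

\begin{prop}
Let $\psi$ and $c$ be as in Section \ref{sec:rost}. The following are
continuous functions of $\prob$:
\begin{enumerate}
\item $T_F(\prob)$, for every observable $F$ on $s$ replicas;
\item $\E\log M$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first claim, we may assume $F\ge0$ by splitting $F$ into its positive
and negative parts. By Lemmas \ref{lem:obs} and \ref{lem:inf}, $T_F$ is finite
and upper semicontinuous. If $F\le K$, then $T_F=K-T_{K-F}$ is continuous as
before. In general $T_F=\sup_KT_{\min(F,K)}$ by monotone convergence, so $T_F$
is lower semicontinuous too.

For the second claim, let $M(t)=\E[e^{t\psi(X_1)}\,|\,\F]$ for $0\le t\le1$,
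and let $V=\E[e^{2|\psi(X_1)|}\,|\,\F]$. Then
$\E V^2\le E_ze^{4|\psi(z)|}<\infty$. On the almost sure event $V<\infty$ we
may differentiate under the expectation, and $|M'(t)|\le V$. Jensen's
inequality gives $1/M(t)\le V$. By Fubini's theorem,
$$
\E\log M=\int_0^1\E\big[\psi(X_1)\,e^{t\psi(X_1)}\,M(t)^{-1}\big]\,dt\ .
$$
The integrand is bounded by $E_ze^{4|\psi(z)|}$. It is continuous in $\prob$ by
the first claim, applied with $s=1$, $F=\psi(X_1)$ and the weight $e^{t\psi}$
in place of $e^\psi$. Bounded convergence completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AiCo} M. Aizenman, P. Contucci, On the stability of the quenched state
in mean-field spin-glass models, {\it J. Stat. Phys.} {\bf 92} (1998), 765--783.

\bibitem{ASS} M. Aizenman, R. Sims, S. Starr, An extended variational principle
for the SK spin-glass model, {\it Phys. Rev. B} {\bf 68} (2003), 214403.

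\bibitem{Arg} L.-P. Arguin, A remark on the infinite-volume Gibbs measures of
spin glasses, {\it J. Math. Phys.} {\bf 49} (2008), 125204.

\bibitem{AC} L.-P. Arguin, S. Chatterjee, Random overlap structures: properties
and applications to spin glasses, {\it Probab. Theory Related Fields} {\bf 156}
(2013), 375--413; arXiv:1011.1823. Numbering refers to the version dated April
16, 2012.

\bibitem{AL} P. M. Aronow, P. Lopatto, Overlap structure of mixed even $p$-spin
models, arXiv:2609.17442 (2026).

\bibitem{BGS} Y. Burda, R. Grosse, R. Salakhutdinov, Importance weighted
autoencoders, {\it ICLR} (2016); arXiv:1509.00519.

\bibitem{CM} H.-B. Chen, J.-C. Mourrat, On the free energy of vector spin
glasses with non-convex interactions, arXiv:2311.08980 (2023).

\bibitem{CG} P. Contucci, C. Giardin\`a, Spin-glass stochastic stability: a
rigorous proof, {\it Ann. Henri Poincar\'e} {\bf 6} (2005), 915--923.

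\bibitem{CT} T. M. Cover, J. A. Thomas, {\it Elements of Information Theory},
2nd ed., Wiley, 2006.

\bibitem{DS} L. N. Dovbysh, V. N. Sudakov, Gram-de Finetti matrices,
{\it Zap. Nauchn. Sem. LOMI} {\bf 119} (1982), 77--86.

\bibitem{MRS} E. Mordecki, A. Rahman, M. S\'aenz, A contiguity approach to
replica symmetric marginals, arXiv:2608.12309 (2026).

\bibitem{P10} D. Panchenko, On the Dovbysh-Sudakov representation result,
{\it Electron. Commun. Probab.} {\bf 15} (2010), 330--338.

\bibitem{P13} D. Panchenko, Spin glass models from the point of view of spin
distributions, {\it Ann. Probab.} {\bf 41} (2013), 1315--1361.

\bibitem{Pbook} D. Panchenko, {\it The Sherrington-Kirkpatrick Model},
Springer, 2013.

\bibitem{P14} D. Panchenko, The Parisi formula for mixed $p$-spin models,
{\it Ann. Probab.} {\bf 42} (2014), 946--958.

\bibitem{Tal} M. Talagrand, Construction of pure states in mean field models
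for spin glasses, {\it Probab. Theory Related Fields} {\bf 148} (2010),
601--643.

\end{thebibliography}

\end{document}
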